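# Lossless transfer of latent concept priors from trained weak teachers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong language model may have to be aligned by a much weaker supervisor. Somerstep et al. (2024) model this as the transfer of a prior over latent concepts. They show that fine-tuning on weak labels fails, and they recover a single concept by in-context refinement when the teacher's errors are orthogonal to the other concepts. We replace conditions on the size and direction of these errors by the assumption that the weak model was trained by maximum likelihood. We study KL-regularized fine-tuning whose reward is the document-level log likelihood ratio of the aligned and unaligned weak models. At every document length, the strong model gains at least as many nats as the weak model gained from alignment. As documents grow, it converges to the aligned strong model in total KL divergence, for every prior shift that the weak concepts can express, even though the teacher's own divergence may grow linearly. The result covers continuous priors, arbitrary stationary ergodic concepts, and weak classes with no entropy bound. We also prove rates, and we give an iterated procedure that, for finitely many concepts and short documents, recovers the target whenever the teacher determines it.

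## 1 Introduction

Weak to strong generalization asks whether a less capable model can align a more capable one (Burns et al., 2023). Somerstep et al. (2024) separate the two properties involved. A model is a mixture over latent concepts. Its mixing weights describe its alignment, and its components describe its capability. The goal is to combine the teacher's weights with the student's components. They also require the student to improve on the *untouched strong model*, and not only on the teacher.

Their positive result concerns a point mass prior and a teacher whose mistakes do not resemble any other concept. For general priors, Somerstep et al. (2025) show that weak training and refinement are both inconsistent. They obtain consistency by deconvolving two parametric mixtures and matching components that are assumed to be close, and they ask for a more practical method.

We use a property of weak teachers that these analyses leave aside: a weak model is fitted to data. Its text may look nothing like strong text, but it was trained to *score* such text. The strong model should therefore write, and the weak model should read. Our contributions are:

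1. We show that maximum likelihood training forces the weak and strong models to share an exact latent concept decomposition with a common prior (Theorem 3.3). Earlier work assumes this structure.
2. We prove that alignment gains and capability gains add under fine-tuning on the weak likelihood ratio. For a teacher aligned by a prior shift, no other procedure has this guarantee (Theorem 4.1).
3. Our main result is that this procedure transfers the whole prior, as far as the weak concepts can express it, with vanishing total loss of capability (Theorem 4.3). We give rates that require no regularity of the source prior (Theorem 4.5).
4. For finitely many concepts and documents of fixed length, we show that iterating the procedure is consistent whenever any procedure can be (Theorem 4.7).

### 1.1 Closely related work

This subsection covers weak to strong generalization. Appendix B credits the statistical tools.

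The reward we analyze is not new. Combining a strong base model with the ratio of two weak models was proposed as emulated fine-tuning (Mitchell et al., 2024) and proxy tuning (Liu et al., 2024). The same ratio guides search in Zhou et al. (2024), preference optimization in Zhu et al. (2025), and on-policy distillation in Feng et al. (2026) and Yu et al. (2026). Yang et al. (2026) study when the resulting policy is realizable with fixed features. We are not aware of an earlier proof that the ratio recovers the aligned strong model when the weak model is misspecified. Normalization matters here: the usual token-by-token product is inconsistent (Proposition 3.1).

Charikar et al. (2024) and Mulgund and Pabbaraju (2025) use convexity of the *student's* class to bound the gain over the teacher. We use convexity of the *teacher's* class, and also obtain a gain over the strong base model. Kong et al. (2026) improve a strong predictor without labels by projecting it toward consistency with a calibrated weak one. Theirs is the closest guarantee to Theorem 4.1, but it does not address recovery of a shifted prior. Awano and Suzuki (2026) study elicitation of latent knowledge through feature learning.

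## 2 The transfer learning model

### 2.1 Set up

A document is a sequence $y=(y_1,\dots,y_L)$. A token $y_t$ may be a word or a whole query and answer pair. We identify distributions with their densities and write $D(\cdot\|\cdot)$ for KL divergence. Divergences are over whole documents and are never divided by $L$.

**Source and target distributions.** The strong base model and the aligned strong model are

$$P=\int P_\theta\,\pi(d\theta),\qquad Q=\int P_\theta\,q(d\theta),\qquad D(q\|\pi)<\infty. \tag{2.1}$$

Write $f=dq/d\pi$. In Somerstep et al. (2024), the $P_\theta$ are finitely many Gaussian linear regressions or hidden Markov models, and $q$ is a point mass.

The form (2.1) is quite general. Let $P$ and $Q$ be any stationary processes on a finite alphabet whose divergence stays bounded as $L\to\infty$. Then $Q\ll P$, and the density of one invariant measure with respect to another is shift invariant. Hence (2.1) holds with the ergodic components of $P$ as concepts, and $D(q\|\pi)$ is the limiting divergence.

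**Weak models.** The weak architecture has its own concepts $W_w$, $w\in\mathcal W$. It can represent the convex class $\mathcal C$ of all mixtures $W_\nu=\int W_w\,\nu(dw)$. No correspondence between weak and strong concepts is given.

**Definition 2.1.** A model $V^\circ\in\mathcal C$ is *$\varepsilon$-trained* on a distribution $\mu$ if $V^\circ>0$ almost surely under $\mu$ and

$$\mathbb E_\mu\log(V/V^\circ)\le\varepsilon\quad\text{for all }V\in\mathcal C.$$

The expectation must exist, and may equal $-\infty$. For $\varepsilon=0$ we say *exactly trained*.

**Assumption 2.2.** The weak base model $P'$ is $\varepsilon$-trained on $P$. The weak teacher $Q'$ is $\varepsilon$-trained on $Q$.

This assumption holds throughout. The learner can sample from $P$ and evaluate $P'$ and $Q'$. It observes no sample from $Q$ and no latent concept of either model. It can obtain $P'$ by fitting the weak architecture to samples from $P$.

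The error $\varepsilon$ need not grow with $L$. With $J$ weak concepts and $n$ documents, the universal portfolio has log loss regret at most $(J-1)\log(n+1)$ (Cover and Ordentlich, 1996). Averaging its iterates gives $\mathbb E\varepsilon\le(J-1)\log(n+1)/n$ at every length.

**Example 2.3 (Style and accuracy).** Given the concept, tokens are independent pairs of independent bits $(a,b)$. The bit $a$ records style and $b$ records correctness.

- Under concept 1, $a\sim\mathrm{Bern}(2/3)$ and $b=1$.
- Under concept 0, $a\sim\mathrm{Bern}(1/3)$ and $b$ is a fair coin.

The prior $\pi$ is uniform, and $q$ is concentrated on concept 1. A weak concept draws $a\sim\mathrm{Bern}(u)$ with $u\in[1/3,2/3]$, and guesses $b$ with a fair coin. If $A_u$ is the law of the style string, then

$$P'=\tfrac12(A_{1/3}+A_{2/3})\,2^{-L},\qquad Q'=A_{2/3}\,2^{-L}.$$

Both models are exactly trained, since each reproduces the relevant law of the style string. The teacher's error is $D(Q\|Q')=L\log2$.

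## 3 Difficulty and feasibility of prior transfer

### 3.1 Limitations of existing procedures

A perfectly trained teacher does not rescue the standard methods.

**Proposition 3.1.** In Example 2.3:

(a) Every model of the form $P\cdot h(Q'/P)$, with $h$ nondecreasing and possibly depending on $L$, has total variation distance at least $1/2-o(1)$ from $Q$. This includes the minimizer of any positively weighted sum of a $\phi$-divergence to $Q'$ and a $\phi$-divergence to $P$, with differentiable strictly convex generators.

(b) After an in-context prompt of $m$ teacher tokens, the strong model gives the target concept posterior weight zero with probability $1-2^{-m}$.

(c) The model with next-token law proportional to $P(\cdot\mid y_{<t})\,Q'(\cdot\mid y_{<t})/P'(\cdot\mid y_{<t})$ has total variation distance at least $2/9$ from $Q$, for every $L$.

(d) The document-level product $\widehat Q=PQ'/P'$ satisfies $D(Q\|\widehat Q)\le(8/9)^{L/2}$.

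Part (a) covers supervised fine-tuning on weak text and reverse KL distillation from the teacher, with KL regularization in either direction. In part (b), the strong model reads the teacher's mistakes as evidence about the concept. Part (d) is the phenomenon that we generalize.

### 3.2 Training creates shared concepts

The first-order condition for maximum likelihood over a convex class controls likelihood ratios even under misspecification. We need a version that tolerates training error. For $M\ge1$ let

$$\psi_M(r)=\min(r,M)+M\log^+(r/M).$$

**Lemma 3.2.** If $V^\circ$ is $\varepsilon$-trained on $\mu$, then for all $V\in\mathcal C$,

$$\mathbb E_\mu\,\psi_M(V/V^\circ)\le(1+\sqrt{M\varepsilon})^2.$$

A model $V^\circ\in\mathcal C$ that is positive almost surely under $\mu$ is exactly trained if and only if $\mathbb E_\mu[V/V^\circ]\le1$ for all $V\in\mathcal C$.

The second statement is classical (Lindsay, 1983; Li, 1999). It has the following consequence for an arbitrary strong model.

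**Theorem 3.3.** Let $P'=W_\nu$ be exactly trained on $P$, and put $\widetilde P_w=P\,W_w/P'$. For $\nu$-almost every $w$, this is a probability density, and

$$P=\int\widetilde P_w\,\nu(dw),\qquad P'=\int W_w\,\nu(dw).$$

For every prior $\nu'\ll\nu$, the strong model with that prior is

$$\int\widetilde P_w\,\nu'(dw)=P\,\frac{W_{\nu'}}{P'},$$

and the weak model $W_{\nu'}$ is exactly trained on it.

Thus every shift of the weak prior lifts to the strong model, and the lift can be computed without identifying any component. At finite length, the induced concepts $\widetilde P_w$ need not equal the true concepts $P_\theta$. It remains to show that the lift approaches $Q$.

## 4 Weak to strong generalization with ratio tuning

> **Algorithm 1: Ratio tuning**
>
> **Input:** strong model $P$, weak models $P'$ and $Q'$, cap $M\ge1$.
>
> 1. Set $R=Q'/P'$ and $R_M=\min(R,M)$.
> 2. Return $\widehat Q=PR_M/Z$, where $Z=\mathbb E_PR_M$.

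When $\varepsilon=0$ we allow $M=\infty$, and read $M\varepsilon$ as zero. The output is the maximizer of the usual fine-tuning objective $\mathbb E_\mu\log R_M-D(\mu\|P)$. For finite $M$ it can also be sampled exactly: draw from $P$ and accept with probability $R_M/M$.

The algorithm also gives a refinement procedure. Use a draw from $\widehat Q$ as a hidden prompt, and let the untouched strong model continue. The concept then has law

$$\widehat q(d\theta)=\pi(d\theta)\,\mathbb E_{P_\theta}[R_M]/Z.$$

If examples are independent given the concept, the continuation has law $\int P_\theta\,\widehat q(d\theta)$ at every length. It lies exactly in the convex hull of the strong concepts. Since the strong model writes its own prompt, we need no assumption on how it responds to weak text.

Define the teacher's gain, the student's gain, and the transfer error by

$$G=\mathbb E_Q\log R,\qquad \Gamma=\mathbb E_Q\log R_M-\log Z,\qquad \mathcal E=D(q\|\pi)-\Gamma.$$

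Data processing and Jensen's inequality give, respectively,

$$D(Q\|\widehat Q)=D(Q\|P)-\Gamma\le\mathcal E,\qquad D(q\|\widehat q)\le\mathcal E. \tag{4.1}$$

A bound on $\mathcal E$ therefore covers both uses of the algorithm.

### 4.1 Alignment and capability gains add

**Theorem 4.1.**

(a) If $\varepsilon=0$ and $M=\infty$, then $\Gamma\ge G\ge0$. In particular,

$$D(Q\|\widehat Q)\le D(Q\|P)-G. \tag{4.2}$$

(b) If $M<\infty$ and $Q\le MP$, then $\Gamma\ge G-2\sqrt{M\varepsilon}-M\varepsilon$. For $M\ge2$ and small $M\varepsilon$, no procedure can guarantee a loss of smaller order than $\sqrt{M\varepsilon}$.

(c) In the setting of (a), suppose that $Z=1$ and $D(\widehat Q\|P)<\infty$. Consider any procedure that sees $P,P',Q',\mathcal C$ and satisfies (4.2) for every $Q$ with $D(Q\|P)<\infty$ on which $Q'$ is exactly trained. That procedure returns $PQ'/P'$.

By Theorem 3.3, $Z=1$ whenever the teacher reweights the concepts of $P'$. When $D(Q\|P')$ is finite, (4.2) reads

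$$D(Q\|P')-D(Q\|\widehat Q)\ \ge\ \underbrace{D(Q\|P')-D(Q\|P)}_{\text{capability gain}}+\underbrace{D(Q\|P')-D(Q\|Q')}_{\text{alignment gain}}.$$

If both gains are positive, the student beats both the teacher and the strong base model.

### 4.2 Transfer of the whole prior

We now show that the gain becomes large enough to remove the error. Let $L$ grow, with the concepts and priors fixed.

**Assumption 4.2.** The space $\mathcal W$ is compact and metric. The weak densities are positive and jointly measurable. There is a countable set $\mathcal W_0\subset\mathcal W$ such that, for $\pi$-almost every $\theta$:

1. For each $w$, $-L^{-1}\log W_w$ converges in $P_\theta$-probability to a finite constant $\ell(\theta,w)$.
2. For each $w_0$ and $\delta>0$, there is a neighborhood $U$ of $w_0$ with $\mathbb E_{P_\theta}[W_w/W_{w_0}]\le e^{\delta L}$ for all $w\in U$ and all $L$.
3. The infima of $\ell(\theta,\cdot)$ over $\mathcal W_0$ and $\mathcal W$ agree.
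4. The function $\ell(\theta,\cdot)$ has a unique minimizer $w(\theta)$.

Here $w(\theta)$ is the best weak approximation to the concept $\theta$. It may be a very poor approximation. Let $\nu_\pi$ and $\nu_q$ be its laws under $\pi$ and $q$.

**Theorem 4.3 (Main result).** Suppose Assumption 4.2 holds. At length $L$, let the weak models be $\varepsilon_L$-trained, and choose caps with $M_L\to\infty$ and $M_L\varepsilon_L\to0$. Then

$$\limsup_{L\to\infty}\mathcal E_L\le D(q\|\pi)-D(\nu_q\|\nu_\pi).$$

In particular, if $dq/d\pi$ is a function of $w(\theta)$, then

$$D(Q\|\widehat Q)\to0\qquad\text{and}\qquad D(q\|\widehat q)\to0.$$

If distinct concepts have distinct weak approximations, this holds for every target in (2.1). By Pinsker's inequality, student and target then agree asymptotically on every bounded test of a whole document. This includes tests of skills that the teacher lacks entirely.

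Some condition on what the teacher can express is necessary. If two concepts differ only in a coordinate that the weak models ignore, moving prior mass between them leaves the teacher unchanged.

The first three parts of Assumption 4.2 are mild.

**Proposition 4.4.** Parts 1–3 of Assumption 4.2 hold in each of the following cases.

(a) *Regression.* Tokens are independent pairs $(x,y)$, with $x$ uniform on $[-1,1]^d$. Strong concepts are Gaussian linear regressions. Weak concepts have $y\mid x\sim N(w^\top x,\tau^2)$, with $w$ in any compact set.

(b) *Dependent text.* Strong concepts are arbitrary stationary ergodic processes on a finite alphabet. Weak concepts form a closed family of Markov chains of fixed order, or of hidden Markov models of fixed size, with all probabilities at least $c>0$. Parameters defining the same process are identified.

(c) *Nonparametric classes.* Tokens are i.i.d. given the concept, on a standard Borel probability space with measure $\lambda$. Strong concepts have arbitrary densities. Weak concepts form any weak\* closed set of densities in $L^\infty(\lambda)$ with values in $[c,1/c]$.

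In case (a), $w(\theta)$ is the weak coefficient vector nearest to the strong one. No orthogonality or closeness is needed. In case (b), a teacher that tracks the frequency of a single token suffices, provided the concepts use that token at distinct frequencies within its range. Case (c) requires no entropy bound or uniform law of large numbers.

The proof studies the posterior of the *weak* model on *strong* text. Training of $P'$ replaces the prior mass condition of Bayesian asymptotics, and it forces the weak prior to converge to $\nu_\pi$. Training of $Q'$ then lets the teacher compete with every continuous reweighting of that prior.

### 4.3 Rates of convergence

Call a statistic $S(y)\in\mathbb R^p$ *$v$-sub-Gaussian* if $\mathbb E e^{\langle t,S-\mathbb ES\rangle}\le e^{v|t|^2/2}$ for all $t$.

**Theorem 4.5.** Let $\varepsilon=0$ and $M=\infty$. Suppose that $S$ is $v$-sub-Gaussian under every $P_\theta$ and every $W_w$, and that the normalization of $W_we^{\langle t,S\rangle}$ belongs to $\mathcal C$ for all $w$ and $t$. Put $m(\theta)=\mathbb E_{P_\theta}S$, and suppose $f(\theta)=F(m(\theta))$ with $0\le F\le B$.

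(a) If $\log F$ is $\Lambda$-Lipschitz on $\mathbb R^p$, then $\mathcal E\le2B\Lambda^2pv$.

(b) If $m(\theta)$ takes $K$ values at pairwise distance at least $\Delta$, then $\mathcal E\le2BK\exp\{-\Delta^2/(64v)\}$.

Neither bound depends on the teacher's approximation error or on any smoothness of $\pi$. For independent tokens and log-linear weak concepts with features of norm at most one, take $S$ to be the average feature. Then $v=1/L$.

For a concrete comparison, take the mixture of $K$ regressions of Somerstep et al. (2024) with a fixed design, so that $P_k=N(X\beta_k,\sigma^2I)$. Let the weak concepts be $N(\Psi w,\sigma^2I)$, $w\in\mathbb R^p$, for any feature matrix with $\Psi^\top\Psi=LI_p$. With $S=\Psi^\top y/L$, part (b) gives

$$\mathcal E\le2BK\exp\left(-\frac{L\Delta^2}{64\sigma^2}\right),\qquad \Delta=\min_{k\ne l}\frac{|\Psi^\top X(\beta_k-\beta_l)|}{L}.$$

This is an exponential rate for arbitrary coefficient vectors and arbitrary target priors. A single weak feature can suffice.

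For stationary text, the requirement that the teacher can express the shift disappears once its window grows, however slowly.

**Proposition 4.6.** Let $P$ and $Q$ be stationary on a finite alphabet, with $j$-token marginals $P^{(j)}$ and $Q^{(j)}$, where $j\le L$. For a function $u$ of $j$ tokens, let $\bar u(y)$ be its average over the windows of $y$. Suppose $\mathcal C$ is closed under tilting by $e^{\bar u}$ for every $u$. If $\varepsilon=0$ and $M=\infty$, then

$$\Gamma\ge D(Q^{(j)}\|P^{(j)}).$$

With the ergodic components as concepts, $\mathcal E_L\to0$ whenever $j=j_L\to\infty$.

### 4.4 Short documents

At a fixed length, one round may leave part of the teacher's information unused. The learner can recover it by refitting the weak base model to the current student.

> **Algorithm 2: Iterated ratio tuning**
>
> Start from $q_0=\pi$. For $t=0,1,\dots$:
>
> 1. Let $P'_t$ be exactly trained on $\int P_\theta\,q_t(d\theta)$.
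> 2. Set $q_{t+1}(d\theta)\propto q_t(d\theta)\,\mathbb E_{P_\theta}[Q'/P'_t]$.

The teacher is never retrained. The concepts also need not be known. If documents are independent given the concept, $q_t$ is induced by a hidden prompt of $t$ strong documents, tilted by $\prod_{s<t}Q'(y^{(s)})/P'_s(y^{(s)})$.

**Theorem 4.7.** Suppose $Q'$ is exactly trained on $Q$ and the fits $P'_t$ exist. Put $G_t=\mathbb E_Q\log(Q'/P'_t)\ge0$. Then

$$D(q\|q_{t+1})\le D(q\|q_t)-G_t,\qquad \sum_{t\ge0}G_t\le D(q\|\pi).$$

Suppose further that there are finitely many concepts, that they are mutually absolutely continuous, and that $\pi$ has full support. Then $q_t$ converges to a prior on whose mixture $Q'$ is exactly trained. If $q$ is the only such prior, then $q_t\to q$.

If there is a second such prior, the learner's inputs are identical under the two targets, and no procedure recovers both.

In the regression example above, an exactly trained teacher reproduces the law of $S$. This law is a Gaussian location mixture, and it determines $q$ as soon as $\Delta>0$. Algorithm 2 is then consistent without letting $L$ grow.

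## 5 Summary and discussion

A trained weak model can align a strong model without passing on its mistakes. Fine-tuning toward the teacher's distribution can fail, as Somerstep et al. (2024) found. Fine-tuning on the ratio of the teacher to its own base model succeeds. It inherits the teacher's whole gain at every length, and asymptotically it transfers every prior shift that the weak concepts can express.

The results have several limits. We need weak likelihoods and a weak base model, whereas in-context refinement needs only weak samples. The theory therefore applies to model supervisors more directly than to humans. The weak base must be fitted to the strong model's distribution. For Theorem 4.1 this is easy to arrange for any pair of networks: take $\mathcal C$ to be the segment between them and fit one mixing weight. The bounds comparing $\Gamma$ with $G$ do not use training of $Q'$. The consistency theorem needs more, and the results of Sections 4.3 and 4.4 assume exact training.

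Finally, our guarantees concern the optimum of the fine-tuning objective. Rejection sampling attains it with $M/Z$ draws on average, which is expensive for rare concepts. We do not prove that gradient methods attain it faster, and we report no experiments.

## Appendix A. Proofs

We use the Donsker–Varadhan formula

$$D(\mu\|\mu')=\sup_u\{\mathbb E_\mu u-\log\mathbb E_{\mu'}e^u\}.$$

The supremum is over bounded measurable $u$. On a compact metric space, continuous $u$ suffice.

### A.1 Lower bound and feasibility results

**Proof of Proposition 3.1.** (a) Let $E=\{Q'/P\le2^{-L/2}\}$. If all correctness bits equal one, then $Q'/P\le2^{1-L}$. Hence $Q(E)=1$ for $L\ge2$. Otherwise,

$$Q'/P=2^{\,1+2\sum_ta_t-L},$$

which equals $2^{-L/3+o(L)}$ in probability under concept 0. Thus $P(E)\to1/2$. Reweighting by a nondecreasing function of $Q'/P$ cannot increase the probability of the lower level set $E$. This proves the first claim.

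For the second, absorb the weights into the generators $\phi_1$ and $\phi_2$. Both $P$ and $Q'$ have full support. Write $s=Q'/P$, and let $h$ be the density of the minimizer relative to $P$. Optimality gives a constant $c$ such that

$$\phi_1'(h/s)+\phi_2'(h)\ge c,$$

with equality wherever $h>0$. Suppose two documents had $s\le\tilde s$ and $h>\tilde h$. The left side would equal $c$ at the first and be strictly smaller at the second, a contradiction. So $h$ is a nondecreasing function of $s$.

(b) A token with $b=0$ is impossible under concept 1. The prompt contains one with probability $1-2^{-m}$.

(c) At the first token, the weak ratio is $4/3$ for $a=1$ and $2/3$ for $a=0$. Its mean under $P$ is one. The probability of generating $b=0$ is therefore $\frac14(\frac13\cdot\frac43+\frac23\cdot\frac23)=\frac29$. This event has probability zero under $Q$.

(d) The models $P$ and $P'$ have the same style marginal, so $PQ'/P'$ is normalized. Using $D(Q\|P)\le\log2$ and $\log(1+x)\le\sqrt x$,

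$$D(Q\|\widehat Q)\le\mathbb E_Q\log\left(1+\frac{A_{1/3}}{A_{2/3}}\right)\le\sum_a\sqrt{A_{1/3}(a)A_{2/3}(a)}=(8/9)^{L/2}.\qquad\square$$

**Proof of Lemma 3.2.** Let $X=V/V^\circ$ and $x>0$. Since $(V^\circ+xV)/(1+x)\in\mathcal C$,

$$\mathbb E_\mu\log(1+xX)\le\varepsilon+\log(1+x)\le\varepsilon+x.$$

For $r\ge0$ we have $\psi_M(r)\le(M+1/x)\log(1+xr)$. Indeed, both sides vanish at zero, and their derivatives satisfy

$$\min(1,M/r)\le\frac{1+xM}{1+xr}.$$

Hence $\mathbb E_\mu\psi_M(X)\le(M+1/x)(\varepsilon+x)$. The infimum over $x$ is $(1+\sqrt{M\varepsilon})^2$.

If $\varepsilon=0$, letting $M\to\infty$ gives $\mathbb E_\mu X\le1$. The converse is Jensen's inequality. $\square$

**Proof of Theorem 3.3.** The total mass of $\widetilde P_w$ is $\mathbb E_P[W_w/P']$. It is at most one by Lemma 3.2, and its $\nu$-average is one. It therefore equals one for $\nu$-almost every $w$. The mixture identities follow by integration.

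Put $\mu=PW_{\nu'}/P'$. For every $V\in\mathcal C$,

$$\mathbb E_\mu[V/W_{\nu'}]\le\mathbb E_P[V/P']\le1.$$

Lemma 3.2 shows that $W_{\nu'}$ is exactly trained on $\mu$. $\square$

### A.2 Additivity

**Proof of Theorem 4.1.** (a) Lemma 3.2 gives $Z\le1$. Also $Z>0$, because $Q\ll P$ and $Q'>0$ almost surely under $Q$. Hence $\Gamma=G-\log Z\ge G$. Since $Q'$ is exactly trained and $P'\in\mathcal C$, we have $G\ge0$. Both gains are finite, since $\Gamma\le D(Q\|P)$.

(b) Since $Q\le MP$,

$$\mathbb E_Q\log R_M=G-\mathbb E_Q\log^+(R/M)\ge G-M\,\mathbb E_P\log^+(R/M).$$

Together with $\log Z\le Z-1$, this gives $\Gamma\ge G+1-\mathbb E_P\psi_M(R)$. Now apply Lemma 3.2.

For sharpness, let $\mathcal C$ contain all distributions on two points. For $M\ge2$ and $0<s\le1/2$, take

$$P=\left(\tfrac1M,\,1-\tfrac1M\right),\qquad P'=\left(\tfrac{1-s}M,\,1-\tfrac{1-s}M\right),\qquad Q=Q'=(1,0).$$

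Bounding KL divergence by $\chi^2$ divergence shows that $P'$ is $\varepsilon$-trained with $\varepsilon=4s^2/M$. No procedure can gain more than $D(Q\|P)$, while

$$G-D(Q\|P)=-\log(1-s)\ge s=\tfrac12\sqrt{M\varepsilon}.$$

(c) Let $Q^*=PR$. For every $V\in\mathcal C$, $\mathbb E_{Q^*}[V/Q']\le\mathbb E_P[V/P']\le1$. So $Q'$ is exactly trained on $Q^*$. For this target $G=D(Q^*\|P)$, and (4.2) forces the output to equal $Q^*$. $\square$

### A.3 Consistency

Write $P'=W_{\nu_L}$, and let

$$\kappa(dw\mid y)=\frac{W_w(y)\,\nu_L(dw)}{P'(y)}$$

be the weak posterior. Extend $P$ to a joint law by drawing $\theta\sim\pi$, then $y\sim P_\theta$, then $\omega\sim\kappa(\cdot\mid y)$. Extend $Q$ in the same way, starting from $q$. The extended law $Q$ has density $f(\theta)$ with respect to the extended law $P$. We write $\kappa g$ for the posterior mean of a function $g$.

**Proof of Theorem 4.3.** Parts 1 and 2 of Assumption 4.2, with Markov's inequality, give $\ell(\theta,w)\ge\ell(\theta,w_0)-2\delta$ for $w\in U$. So $\ell(\theta,\cdot)$ is lower semicontinuous. By compactness and uniqueness, every minimizing sequence converges to $w(\theta)$. Choosing such a sequence from $\mathcal W_0$ shows that $w(\theta)$ is measurable.

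*Step 1: the distance from $\omega$ to $w(\theta)$ tends to zero in probability.* For fixed $w$, Lemma 3.2 with $M=1$ gives

$$\mathbb E_P\log^+(W_w/P')\le(1+\sqrt{\varepsilon_L})^2.$$

Any subsequence of lengths therefore has a further subsequence along which, for almost every $\theta$ and all $w\in\mathcal W_0$,

$$L^{-1}\,\mathbb E_{P_\theta}\log^+(W_w/P')\to0. \tag{A.1}$$

It suffices to prove the claim along this further subsequence.

Fix such a $\theta$ and a radius $r>0$. Put $\ell_*=\ell(\theta,w(\theta))$, and let $A$ be the set of points at distance at least $r$ from $w(\theta)$. By lower semicontinuity and uniqueness, there is $\delta>0$ with $\ell(\theta,\cdot)\ge\ell_*+7\delta$ on the compact set $A$.

Cover $A$ by neighborhoods $U_1,\dots,U_N$ from part 2 of the assumption, with centers $w_i\in A$. By Fubini's theorem,

$$\mathbb E_{P_\theta}\left[\frac{\int_{U_i}W_w\,\nu_L(dw)}{W_{w_i}}\right]\le e^{\delta L}.$$

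Markov's inequality and part 1 show that, with $P_\theta$-probability tending to one,

$$\int_AW_w\,\nu_L(dw)\le e^{2\delta L}\sum_iW_{w_i}\le Ne^{-L(\ell_*+4\delta)}.$$

Now choose $w\in\mathcal W_0$ with $\ell(\theta,w)<\ell_*+\delta$. By (A.1) and part 1, with probability tending to one,

$$P'\ge e^{-\delta L}W_w\ge e^{-L(\ell_*+3\delta)}.$$

On both events, $\kappa(A\mid y)\le Ne^{-\delta L}$. Dominated convergence over $\theta$ proves the claim under $P$. It also proves it under $Q$, because $q\ll\pi$.

*Step 2: $\nu_L$ converges weakly to $\nu_\pi$.* Let $g$ be continuous with $0<a\le g\le b$. Define

$$V_g=\frac{\int g(w)W_w\,\nu_L(dw)}{\nu_L(g)}\in\mathcal C,\qquad h=\frac{V_g}{P'}=\frac{\kappa g}{\nu_L(g)}.$$

Then $h\le c$, where $c=b/a$. Lemma 3.2 with $M=c$ gives

$$\mathbb E_Pg(\omega)\le\nu_L(g)\,(1+\sqrt{c\varepsilon_L})^2.$$

By Step 1 the left side tends to $\nu_\pi(g)$. Hence $\liminf\nu_L(g)\ge\nu_\pi(g)$. Applying this to $a+b-g$ gives the matching upper bound.

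*Step 3: the student competes with $V_g$.* Put $s=c/M_L$. Almost surely under $Q$,

$$\frac h{R_{M_L}}=\max\left(\frac hR,\frac h{M_L}\right)\le\frac{V_g}{Q'}+s.$$

The model $(V_g+sQ')/(1+s)$ belongs to $\mathcal C$, and $Q'$ is $\varepsilon_L$-trained on $Q$. Therefore

$$\mathbb E_Q\log R_{M_L}\ge\mathbb E_Q\log h-\log(1+s)-\varepsilon_L.$$

Lemma 3.2 also gives $Z\le(1+\sqrt{M_L\varepsilon_L})^2$, which tends to one. By Jensen's inequality,

$$\Gamma_L\ge\mathbb E_Q\log g(\omega)-\log\nu_L(g)-o(1).$$

Steps 1 and 2 now yield

$$\liminf_L\Gamma_L\ge\nu_q(\log g)-\log\nu_\pi(g).$$

The supremum of the right side over $g$ is $D(\nu_q\|\nu_\pi)$. This proves the bound.

If $f$ is a function of $w(\theta)$, that function is $d\nu_q/d\nu_\pi$. Then $D(\nu_q\|\nu_\pi)=D(q\|\pi)$, and (4.1) completes the proof. $\square$

**Proof of Proposition 4.4.** In cases (a) and (c), part 1 is the law of large numbers. The expectation in part 2 is the $L$-th power of its one-token version, which equals one at $w=w_0$. So it suffices to show that the one-token version is continuous in $w$.

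In case (a), continuity follows from dominated convergence, since $x$ is bounded and $y$ is conditionally Gaussian. For a concept with coefficient vector $\beta$, the loss is $\ell(\theta,w)=|\beta-w|^2/(6\tau^2)$ plus a constant. Any countable dense set gives part 3.

In case (c), give $\mathcal W$ the weak\* topology. It is compact, and it is metrizable because $L^1(\lambda)$ is separable. Jointly measurable densities are obtained as limits of averages over a generating sequence of finite partitions. If $p_\theta$ is the strong token density, the one-token expectation is $\int w\,(p_\theta/w_0)\,d\lambda$. This is weak\* continuous because $p_\theta/w_0\in L^1(\lambda)$. For part 3, take $\mathcal W_0$ dense in the $L^1(\lambda)$ norm. The logarithms are uniformly bounded, so $\ell(\theta,\cdot)$ is continuous in that norm.

In case (b), part 1 for Markov chains is the ergodic theorem. For a hidden Markov model, the initial and predicted state probabilities all lie in $[c,1]$. Thus

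$$c\le\frac{W_w(y_1,\dots,y_{m+n})}{W_w(y_1,\dots,y_m)\,W_w(y_{m+1},\dots,y_{m+n})}\le\frac1c,$$

and Kingman's subadditive ergodic theorem gives part 1.

In either family, the likelihood is a sum of products of at most $2L$ parameters. Changing each parameter by a factor of at most $e^{\delta/2}$ changes every likelihood by a factor of at most $e^{\delta L}$. This gives parts 2 and 3 on the parameter space.

These properties pass to the space of processes. The parameterization is a continuous map from a compact set, so it is closed. Hence any open set containing all parameters of one process contains the preimage of a neighborhood of that process. $\square$

### A.4 Rates

**Proof of Theorem 4.5.** We use the joint laws of Appendix A.3 and write $\nu=\nu_L$. Under $P$, the law of $(y,\omega)$ is $\widetilde P_w(y)\,\nu(dw)$. By Theorem 3.3, $\omega$ has law $\nu$, and $y$ given $\omega=w$ has law $\widetilde P_w$.

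*Step 1: a bound on the transfer error.* Let $g$ be positive and bounded, with $\mathbb E_Q|\log g(\omega)|<\infty$. Theorem 4.1(a), exact training of $Q'$, and Jensen's inequality give

$$\Gamma\ge G\ge\mathbb E_Q\log(V_g/P')\ge\mathbb E_P[f\log g(\omega)]-\log\mathbb E_Pg(\omega).$$

Since $D(q\|\pi)=\mathbb E_P[f\log f]$, $\mathbb E_Pf=1$, and $\log x\le x-1$,

$$\mathcal E\le\mathbb E_P\,d\big(f(\theta),g(\omega)\big),\qquad d(x,z)=x\log(x/z)-x+z. \tag{A.2}$$

*Step 2: concentration passes from weak text to strong text.* Apply Lemma 3.2 to $P'$ and the normalized tilt of $W_w$. This gives

$$\mathbb E_{\widetilde P_w}e^{\langle t,S\rangle}\le\mathbb E_{W_w}e^{\langle t,S\rangle}.$$

With $m'(w)=\mathbb E_{W_w}S$, it follows that $\mathbb E_Pe^{\langle t,S-m'(\omega)\rangle}\le e^{v|t|^2/2}$. The same bound holds for $S-m(\theta)$ by assumption.

Put $\xi=m'(\omega)-m(\theta)$. The Cauchy–Schwarz inequality gives $\mathbb E_Pe^{\langle t,\xi\rangle}\le e^{2v|t|^2}$. Consequently, for every unit vector $e$ and every $r>0$,

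$$\mathbb E_P|\xi|^2\le4pv,\qquad P(\langle e,\xi\rangle\ge r)\le\exp\{-r^2/(8v)\}. \tag{A.3}$$

*Step 3: part (a).* Take $g=F\circ m'$ and $u=\log(g(\omega)/f(\theta))$, so that $|u|\le\Lambda|\xi|$. By Taylor's theorem,

$$d(f,g)=f\,(e^u-1-u)\le\tfrac12\max(f,g)\,u^2\le\tfrac12B\Lambda^2|\xi|^2.$$

Now combine (A.2) and (A.3).

*Step 4: part (b).* Let $\widehat m(w)$ be a value of $m$ nearest to $m'(w)$. If $\widehat m(\omega)\ne m(\theta)$, then $\langle e,\xi\rangle\ge\Delta/2$ for one of fewer than $K^2$ fixed unit vectors. By (A.3), this event has probability at most

$$\eta=K^2\exp\{-\Delta^2/(32v)\}.$$

If $\eta>1$, the claim follows from $\mathcal E\le D(q\|\pi)\le\log B$.

Otherwise take $g=F\circ\widehat m+B\eta$. When $\widehat m(\omega)=m(\theta)$, we have $d(f,g)\le B\eta$. In all cases, $d(f,g)\le B\log(1/\eta)+B+B\eta$. Therefore

$$\mathcal E\le B\eta\,\{2+\log(1/\eta)\}\le2B\sqrt\eta.\qquad\square$$

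**Proof of Proposition 4.6.** Exact training of $P'$ gives $s\,\mathbb E_P\bar u-\log\mathbb E_{P'}e^{s\bar u}\le0$ for all real $s$. Differentiating at zero and using stationarity,

$$\mathbb E_{P'}\bar u=\mathbb E_{P^{(j)}}u\quad\text{for every }u.$$

Jensen's inequality over windows, followed by this identity for the function $e^u$, gives

$$\mathbb E_{P'}e^{\bar u}\le\mathbb E_{P'}\overline{e^u}=\mathbb E_{P^{(j)}}e^u.$$

Comparing $Q'$ with the normalization of $P'e^{\bar u}$,

$$\Gamma\ge G\ge\mathbb E_{Q^{(j)}}u-\log\mathbb E_{P^{(j)}}e^u.$$

Take the supremum over $u$. The last claim follows because $D(Q^{(j)}\|P^{(j)})$ increases to $D(q\|\pi)$. $\square$

### A.5 Iteration

**Proof of Theorem 4.7.** Apply Theorem 4.1(a) and (4.1) with $q_t$ as the source prior. This gives the one-step inequality, and summing gives the bound on $\sum_tG_t$. In particular $G_t\to0$.

Now assume the additional hypotheses. Put $X_t=P'_t/Q'$. Lemma 3.2 gives $\mathbb E_QX_t\le1$, so

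$$0\le\mathbb E_Q[X_t-1-\log X_t]\le G_t\to0.$$

Thus $X_t\to1$ in $Q$-probability. Choose a subsequence along which $X_t\to1$ almost surely under $Q$ and $q_t$ converges to some $\bar q$. The almost sure convergence holds under every concept $P_k$, because $P_k\ll Q$.

For every $V\in\mathcal C$, exact training of $P'_t$ gives

$$\sum_kq_t(k)\,\mathbb E_{P_k}[V/P'_t]\le1.$$

By Fatou's lemma, $\sum_k\bar q(k)\,\mathbb E_{P_k}[V/Q']\le1$. Lemma 3.2 shows that $Q'$ is exactly trained on $\sum_k\bar q(k)P_k$.

The iterates depend on the target only through $Q'$. The one-step inequality therefore also holds with $\bar q$ in place of $q$, so $D(\bar q\|q_t)$ is nonincreasing. It tends to zero along the chosen subsequence, and hence along the whole sequence. $\square$

## Appendix B. Related work

**Maximum likelihood over convex classes.** The inequality $\mathbb E_\mu[V/V^\circ]\le1$ is the optimality condition for mixture likelihoods (Lindsay, 1983) and for reverse information projections (Li, 1999). It underlies the e-variables of Grünwald et al. (2024). The densities $\widetilde P_w$ in Theorem 3.3 are the backward test channel of rate–distortion theory (Csiszár, 1974). Step 2 of the proof of Theorem 4.5 is a conditional form of Lindsay's moment inequalities for exponential family mixtures. Inequality (A.2) is a relative of the classical recovery refinement of data processing (Li and Winter, 2018). Our contribution is to use these conditions for two separately trained weak models to control a third model outside their class.

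**Misspecified posteriors.** Concentration at the best approximating component goes back to Berk (1966), with a general theory by Kleijn and van der Vaart (2006). It can fail for rich classes (Grünwald and Langford, 2007). Our use of weak neighborhoods in place of entropy bounds follows Schwartz (1965). In our setting the prior is itself fitted and changes with $L$, and its required properties follow from training.

**Inverting a learner.** Choosing a model so that an auxiliary fit to its samples reproduces an observed fit is the idea of indirect inference (Gouriéroux et al., 1993). Multiplicative updates for recovering an optimizer's objective appear in Bärmann et al. (2017). The potential argument for Algorithm 2 follows the analysis of alternating minimization by Csiszár and Tusnády (1984). Algorithm 2 reduces to the EM update for mixing weights when the weak class contains all distributions.
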